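# A Short Proof for an Incentive-Compatible Multi-Armed Bandit Mechanism

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Gonen and Pavlov claimed that a sponsored search auction with slots of different quality can be truthful, learn the click-through rates with the sampling complexity of successive elimination, and reach the optimal welfare at a bounded cost. This paper gives a short, self-contained proof that such an auction exists. Truthfulness in expectation follows from comparing two runs of the auction, and all the welfare guarantees follow from one inequality.

The original claims cannot all be proved as written. In particular, their welfare-loss bound and their truthfulness with high probability are unattainable by any mechanism that learns this quickly. We prove this as well, and state the theorem with the necessary corrections.

## 1. INTRODUCTION

A search engine that wants to allocate advertising slots efficiently lacks two pieces of information. It must elicit each advertiser's value per click, and it must learn each *click-through rate* by experiment. The tasks interfere, because an advertiser's bid affects how long his rivals are tested.

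Gonen and Pavlov [8] proposed the MAFIA auction for this problem, building on the successive elimination algorithm of [6]. Their main result, spread over six lemmas, asserts truthfulness, eventual welfare maximization, a sampling complexity bound and a welfare-loss bound. It is known that MAFIA need not be truthful; see [7], where the observation is attributed to [3, 5].

For one slot, the closest valid result is that of Babaioff, Kleinberg and Slivkins [2]. They combine monotone bandit rules with randomized prices to obtain truthfulness in expectation and near-optimal regret. For several slots, Gatti et al. [7] obtain regret $\tilde O(T^{2/3})$ over $T$ rounds, and both [3] and [7] ask whether truthfulness in expectation permits better. The recent work [9] treats one slot with adversarial clicks. We know of no earlier valid proof of the multi-slot theorem below.

Our auction is assembled from known parts:

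- Elimination is from [6].
- Exploring only in the last slot is from the non-strategic algorithms of [4, 10].
- Nested confidence intervals, the comparison of runs on pre-drawn samples, and the price rule are from [2].

The new step is to rank by *lower* confidence bounds and to observe that the combination is then monotone for any number of slots. This removes MAFIA's matching phase, its ladder prices, and the circular dependence between its truthfulness and welfare proofs. The only outside result used to prove the theorem is Bernstein's inequality.

Besides using a different auction, we depart from the statements of [8] in four ways.

1. The claimed loss $O(\sum_i\Delta_i)$, where the $\Delta_i$ are payoff gaps, is impossible (Proposition 1). We prove a bound of order $\sum_i 1/\Delta_i$ up to logarithms, which is also the order reached midway through their proof.
2. We obtain their sampling bound for every fixed set of slots. Its division by the number of slots cannot hold uniformly (Proposition 1).
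3. We obtain exact truthfulness in expectation. Truthfulness with high probability, in the sense of [1], is impossible (Proposition 2). Our prices never exceed the bid, as [8] requires, but are occasionally negative. This too is unavoidable (Proposition 3).
4. Their Lemma 1 asserts truthfulness in each round separately. We prove it for every initial segment of rounds. We obtain the round-by-round form only for a variant with a weaker convergence bound (Remark 1).

**Organization:** Section 2 gives the model and the theorem. Section 3 discusses a single slot, and Section 4 defines the auction. Section 5 contains the whole proof of the theorem. Section 6, which the proof does not use, justifies the corrections. Section 7 concludes.

## 2. THE MODEL

There are $n\ge2$ risk-neutral advertisers and $K\le n$ slots with known qualities
$$1=q_1\ge\dots\ge q_K=\beta>0 .$$
In the notation of [8], $q_j=\beta^1_2\cdots\beta^1_j$. Put $Q=\sum_jq_j$.

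In each of $T$ rounds the slots are given to distinct advertisers. Advertiser $i$ in slot $j$ is clicked with probability $q_j\alpha_i$, independently of all other displays. The rate $\alpha_i\in[0,1]$ is unknown.

Advertiser $i$ has a private value $v_i\in[0,1]$ per click and submits one bid $b_i\in[0,1]$ at the start. When clicked he pays a price of at most $b_i$, which may depend on the bids, the history and the mechanism's coins. His utility is the value of his clicks minus his payments.

### 2.1 The Bandit Problem

The *payoff* of advertiser $i$ is $x_i=v_i\alpha_i$. The *welfare* of a round is the sum over slots of quality times the occupant's payoff. In the welfare analysis we number the advertisers so that $x_1\ge\dots\ge x_n$. The optimal welfare is then $\sum_{j\le K}q_jx_j$, and the *loss* of a round is its shortfall from this amount. Define the gaps
$$\Delta_i=x_{i-1}-x_i\quad(2\le i\le K),\qquad \Delta_i=x_K-x_i\quad(i>K),$$
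and put $\Lambda_i=\ln\frac{n}{\delta\beta\Delta_i}$. A bound containing a zero gap is read as infinite.

**Theorem.** *For every $\delta\in(0,1)$ there is an auction, not depending on $T$, with the following properties.*

*(a) For all rates, all bids of the others and all $T$, bidding $v_i$ maximizes the expected utility of advertiser $i$.*

*Under truthful bids, the following hold together with probability at least $1-\delta$.*

*(b) Every round after round $\tau$ has optimal welfare, where $\tau$ is finite and depends only on the instance and $\delta$.*

*(c) One can take $\displaystyle\tau=O\Big(\sum_{i=2}^n\frac{\Lambda_i}{\beta\Delta_i^2}\Big)$.*

*(d) The total loss is $\displaystyle O\Big(Q\sum_{i=2}^n\frac{\Lambda_i}{\beta\Delta_i}\Big)$.*

*The implied constants are absolute.*

Part (a) also covers discounted utility, which is a nonnegative combination of the utilities of initial segments.

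In [8] the formula $\Delta_i=x_K-x_i$ is used for all $i$. This gives $\Delta_K=0$ and makes their sampling bound infinite for $K\ge2$. We therefore read their bound with the gaps defined above.

## 3. ILLUSTRATION FOR THE SINGLE SLOT CASE

Successive elimination displays the surviving advertisers in turn. It discards an advertiser once his optimistic payoff falls below someone else's pessimistic payoff.

Second prices, as in Table 1 of [8], do not make this truthful. Suppose two advertisers are always clicked, the first has value $3/4$, and the second bids $1/2$. The first pays $1/2$ per click whether he bids $3/4$ or $1$. Bidding $1$ doubles the gap and removes his rival sooner, so he receives more profitable clicks.

The allocation itself behaves well in this example: a higher bid buys more clicks. Suitable prices make any such rule truthful. With several slots, however, a higher bid might cut short a period in which the bidder enjoys a good slot. We prevent this by letting advertisers take turns only in the last slot.

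## 4. THE LAST-SLOT ELIMINATION AUCTION

Set
$$\mu=\frac{\delta}{2n},\qquad \gamma_s=\sqrt{\frac{3\ln(8ns^2/\delta)}{\beta s}}\quad(s\ge1).$$
Table 1 converts each bid into a *working bid* and a price. Table 2 allocates the slots using only the working bids. Ties are broken alphabetically.

> Independently for each advertiser $i$:
>
> 1. With probability $1-\mu$, set $c_i=b_i$ and charge $b_i$ for every click.
> 2. Otherwise draw $Z$ uniformly from $[0,1]$, set $c_i=b_iZ^{1/(1-\mu)}$, and charge $b_i-b_i/\mu$ for every click.

**Table 1: Working bids and prices, following [2]**

> Start with all advertisers in the set $S$ of *survivors* and with $[L_i,U_i]=[0,1]$. In stage $s=0,1,2,\dots$:
>
> 1. Give each $i\in S$ the *lower score* $\ell_i=c_iL_i$ and the *upper score* $u_i=c_iU_i$. Let $\theta$ be the $K$th highest lower score. Remove from $S$ every $i$ with $u_i<\theta$.
> 2. Call the $K-1$ survivors with the highest lower scores *leaders*, and the other survivors *challengers*. The stage lasts $|S|-K+1$ rounds. The leaders hold slots $1,\dots,K-1$ throughout, in order of lower score. The challengers take slot $K$ for one round each, alphabetically.
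> 3. Take one *sample* from each survivor's first display in the stage. If that display was in slot $j$ and was clicked, the sample is $1$ with probability $\beta/q_j$. In all other cases it is $0$.
> 4. For each survivor let $a_i=\min\{1,(\text{mean of his samples})/\beta\}$. Replace $L_i$ and $U_i$ by the points of the old interval $[L_i,U_i]$ nearest to $a_i-\gamma_{s+1}$ and $a_i+\gamma_{s+1}$, respectively.

**Table 2: The allocation rule**

Step 1 keeps the $K$ highest lower scores, so every stage has at least one round. By step 4, each advertiser's intervals are nested, whatever the samples are. In stage $s$ their width is at most $w_s$, where $w_0=1$ and $w_s=\min\{1,2\gamma_s\}$. The sequence $w_s$ is nonincreasing and tends to $0$.

## 5. THE ANALYSIS

A sample of advertiser $i$ equals $1$ with probability $\beta\alpha_i$, whatever the slot and the history. The law of the allocations is therefore unchanged if we read his samples from an infinite *tape* of independent Bernoulli$(\beta\alpha_i)$ bits drawn in advance.

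The first $s$ bits of a tape determine a stage-$s$ interval that does not depend on the bids. We use it to define stage-$s$ scores for every advertiser, including those already removed.

**Claim 1.** *In each stage, applying steps 1 and 2 to all $n$ advertisers gives the same $\theta$, leaders and survivors.*

*Proof.* When $i$ is removed, $K$ advertisers have lower scores above $u_i$. Lower scores never fall and upper scores never rise, so this remains true in every later stage. Hence $i$ would never again hold one of the $K$ highest lower scores, and would always be removed again. ∎

### 5.1 Truthfulness

**Lemma 1.** *Fix the tapes and the other working bids. For every $T$, the total quality of the slots given to $i$ in the first $T$ rounds is nondecreasing in $c_i$.*

*Proof.* Compare a *low* run with a *high* run in which $c_i$ is larger. Let $s$ be a stage in which the low run displays $i$.

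By Claim 1, an advertiser survives a stage exactly when fewer than $K$ others have lower scores above his upper score. Raising $c_i$ can only help $i$ pass this test and can only hinder the others. So $i$ survives stages $0,\dots,s$ in both runs, and in each of these stages the high run's survivors are a subset of the low run's. Thus stage $s$ begins no later in the high run. There are two cases.

- *In the low run $i$ is a leader in stage $s$.* Raising his score changes neither the set of leaders nor $\theta$. The stage has the same length in both runs, and his slot is no worse in the high run.
- *In the low run $i$ is a challenger in stage $s$.* He is displayed once, in slot $K$. If he is a leader in the high run, he is displayed in the first round of the stage. Otherwise the leaders are unchanged and no new challenger precedes him.

So every display in the low run is matched with a distinct display in the high run that is no later and in no worse a slot. ∎

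**Lemma 2.** *The auction is truthful in expectation.*

*Proof.* We verify directly that the prices of [2] satisfy Myerson's payment identity [12]. Fix the other bids. Let $f(z)$ be the expected number of clicks of $i$ in the first $T$ rounds, given $c_i=z$. It equals $\alpha_i$ times his expected total quality, so it is nondecreasing by Lemma 1.

With bid $b$, his expected number of clicks is
$$F(b)=(1-\mu)f(b)+\mu\,\mathbb E f\big(bZ^{1/(1-\mu)}\big),$$
which is also nondecreasing. He pays $b$ per click, and with probability $\mu$ he receives a rebate of $b/\mu$ per click. His expected rebate is
$$R(b)=b\,\mathbb E f\big(bZ^{1/(1-\mu)}\big)=(1-\mu)\,b^{\mu}\int_0^b z^{-\mu}f(z)\,dz .$$
This function is locally absolutely continuous for $b>0$ and tends to $0$ at $0$. The product rule gives $R'(b)=\mu R(b)/b+(1-\mu)f(b)=F(b)$ almost everywhere. Hence $R(b)=\int_0^bF$, and his expected utility is $(v_i-b)F(b)+\int_0^bF$. Bidding $v_i$ instead of $b$ increases it by
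$$\int_b^{v_i}\big(F(z)-F(b)\big)\,dz\ \ge\ 0 .\qquad∎$$

This proves (a), without assuming that any estimate is accurate.

### 5.2 Welfare Maximization

Assume truthful bids. Call a run *good* if $c_i=v_i$ for every $i$ and every interval of every advertiser contains his rate.

**Lemma 3.** *A run is good with probability at least $1-\delta$.*

*Proof.* Some bid is altered with probability at most $n\mu=\delta/2$.

Bernstein's inequality states that a sum of independent bits with total variance at most $V$ deviates from its mean by more than $y$ with probability at most $2\exp(-y^2/(2V+2y/3))$. Apply it to the first $s$ bits of tape $i$, with $V=\beta s$ and $y=\beta s\gamma_s$. If $\gamma_s<1$, it gives
$$\Pr\big[|a_i-\alpha_i|>\gamma_s\big]\le2e^{-\beta s\gamma_s^2/3}=\frac{\delta}{4ns^2}.$$
If $\gamma_s\ge1$, the event is impossible. The sum over all $i$ and $s$ is less than $\delta/2$. When none of these events occurs, step 4 keeps $\alpha_i$ in the interval, by induction on $s$. ∎

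**Lemma 4.** *In stage $s$ of a good run, every occupant $i$ of slot $j$ satisfies*
$$x_i\ge x_j-2w_s.\tag{1}$$

*Proof.* Every advertiser $k$ has $\ell_k\le x_k\le u_k\le\ell_k+w_s$. Advertisers $1,\dots,j$ thus have lower scores of at least $x_j-w_s$, and so the $j$th highest lower score is at least $x_j-w_s$. By Claim 1, this proves (1) for the leaders and gives $\theta\ge x_K-w_s$. A challenger $i$ has $x_i\ge u_i-w_s\ge\theta-w_s\ge x_K-2w_s$. ∎

Eventually $2w_s$ is smaller than every positive difference of payoffs. From then on (1) forces $x_i\ge x_j$ in every slot $j$, so the welfare is optimal. A stage has at most $n$ rounds, and (b) follows.

### 5.3 Sampling Complexity

Assume the gaps are positive. Let $m_i$ be the least $s$ with $2w_s<\Delta_i$, and let $M=\max_im_i$. The definition of $\gamma_s$ gives $m_i=O(\Lambda_i/(\beta\Delta_i^2))$. Part (c) is therefore the following lemma.

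**Lemma 5.** *In a good run, every round after the first $2\sum_{i\ge2}m_i$ has optimal welfare.*

*Proof.* For $s\ge M$, (1) shows that the occupant of any slot $j<n$ has payoff above $x_j-\Delta_{j+1}=x_{j+1}$, hence at least $x_j$. For $j=n$ the latter is automatic. So these stages are optimal.

Every survivor is displayed, so by (1) an advertiser $i>K$ does not survive stage $m_i$. A stage $s<M$ therefore has length
$$|S|-K+1\ \le\ 1+\#\{i>K:m_i>s\}\ \le\ 2\,\#\{i\ge2:m_i>s\}.\tag{2}$$
Summing over $s<M$ gives the bound. ∎

### 5.4 Bounding the Welfare Lost by Sampling

**Lemma 6.** *A good run loses at most $4Q\sum_{i\ge2}(1+m_i\Delta_i)$ in total.*

*Proof.* By (1), a round of stage $s$ loses at most $2Qw_s$. By (2), the total loss is at most $4Q\sum_i\sum_{s<m_i}w_s$. Since $\gamma_s\sqrt s$ increases with $s$,
$$\sum_{s<m}w_s\le1+2\gamma_m\sum_{s=1}^{m-1}\sqrt{m/s}\le1+4m\gamma_m.\tag{3}$$
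Finally, $4\gamma_{m_i}<\Delta_i$. ∎

This proves (d) and completes the proof of the theorem.

**Remark 1 (each round separately).** Pad every stage to $n$ rounds, one named after each advertiser. In the round named after $k$, give slot $K$ to $k$ if he is a challenger, and otherwise to the holder of the $K$th highest lower score.

Stages now occupy the same rounds in the low and high runs. If $i$ is a leader in the high run, his slot is no worse in any round of the stage. If he is not, the leaders are unchanged and no rival becomes a challenger. He also remains a challenger, or the $K$th highest, if he was one. So he keeps every round he had.

Lemmas 1 and 2 therefore hold for each single round. Inequality (1) is unaffected, so a good run of this variant is optimal after $nM$ rounds.

**Remark 2 (no gap assumption).** Take $T\ge n$ and $\delta=1/T$. Round $t$ lies in stage $\lfloor(t-1)/n\rfloor$ or later, and runs that are not good contribute at most $Q$ to the expected loss. By (1), and (3) with $m=\lceil T/n\rceil$, the expected loss is $O\big(Q\sqrt{nT\ln T/\beta}\big)$. For welfare with known slot qualities, this improves the $\tilde O(T^{2/3})$ rate of [7], with truthfulness in expectation over both clicks and coins.

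## 6. WHY THE CORRECTIONS ARE NECESSARY

Say that a mechanism *learns* if it satisfies (b) and (c) with probability at least $1-\delta$, with payoffs computed from the bids. It may depend on $\delta$ and $T$, but the constant in (c) may not.

### 6.1 The Cost of Sampling

The following is the standard change-of-measure argument; compare [11].

**Proposition 1.** *Let $\delta\le2^{-8}$, let all values be $1$, and let the rates be distinct numbers in $[1/4,1/2]$. For large $T$, a mechanism that learns displays any given $i>K$ more than $\ln(1/\delta)/(512\Delta_i^2)$ times with probability at least $3/4$. With probability at least $1/2$, its loss is $\Omega\big(\beta\ln(1/\delta)\sum_{i>K}1/\Delta_i\big)$.*

*Proof.* Let $E$ be the event that $i$ is displayed at most $m=\lfloor\ln(1/\delta)/(512\Delta_i^2)\rfloor$ times. Raise $\alpha_i$ to a number in $(\alpha_K,\alpha_i+2\Delta_i]$ distinct from the other rates. In the new instance $i$ belongs to the optimal allocation, so $E$ has probability at most $\delta$ for large $T$.

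Each display of $i$ contributes at most $64\Delta_i^2$ to the relative entropy between the instances, because $\mathrm{kl}(p,p')\le(p-p')^2/(p'(1-p'))$. The event $E$ is decided after observing at most $m$ such displays. The chain rule and data processing give, in the original instance,
$$\Pr[E]\ln(1/\delta)-\ln2\le64m\Delta_i^2 .$$
Thus $\Pr[E]\le1/4$.

Writing $q_j=(q_j-\beta)+\beta$ shows that a round loses at least $\beta\sum\Delta_i$, summed over its displayed $i>K$. By Markov's inequality, with probability at least $1/2$ the indices for which $E$ occurs carry at most half of $\sum_{i>K}1/\Delta_i$. The remaining indices give the stated loss. ∎

Small gaps now refute the bound $O(\sum\Delta_i)$ in Lemma 6 of [8]. For fixed slots, the terms $i>K$ of (d) are tight up to the argument of the logarithm.

Next take $n=K+1$, equal slots, and $\Delta_n=\delta\to0$ with the other gaps fixed. Advertiser $n$ appears at most once per round, so $\tau=\Omega(\ln(1/\delta)/\Delta_n^2)$. Hence the divisor $K$ in Lemma 5 of [8] cannot hold with an absolute constant.

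### 6.2 Truthfulness with High Probability

Compare runs using the same coins and the same table of potential clicks. Truthfulness with error probability $\delta$ requires, at the least, that each fixed lie be profitable with probability at most $\delta$. A related lower bound for revenue appears in [5].

**Proposition 2.** *For $\delta\le1/20$, no mechanism that learns has this property, even with one slot and two advertisers.*

*Proof.* Advertiser 1 has rate $1$. Advertiser 2 bids $1$ and has rate $a\in\{1/2,\,1/2+5\eta\}$, with $\eta$ small. Let $N(b)$ and $P(b)$ be the total clicks and payment of advertiser 1 when he bids $b$. If value $v$ gains nothing by bidding $b$, then
$$P(b)-P(v)\ge v\big(N(b)-N(v)\big).$$

Consider the four consecutive pairs $(v,b)$ in the cycle $1/4,\ a-\eta,\ 1,\ a+\eta,\ 1/4$. With probability at least $1-8\delta$, all four inequalities hold and all four runs meet their bounds in (c). Let $\tau$ be the largest of these bounds. Then $N\le\tau$ at the two bids below $a$, and $N\ge T-\tau$ at the two above. Adding the first two inequalities, and separately the last two, gives
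$$(a-\eta)T-3\tau\le P(1)-P(1/4)\le(a+\eta)T+\tau .$$
For large $T$, this determines $a$ to within $2\eta$.

At bids $1$ and $1/4$ the gap is at least $1/4$. These two runs are therefore optimal after a number $m$ of rounds independent of $\eta$ and $T$. After round $m$, the first never displays advertiser 2 and the second never charges advertiser 1. So on our event both payments can be computed from the coins and the first $m$ potential clicks of advertiser 2.

We have distinguished the biases $1/2$ and $1/2+5\eta$ from $m$ tosses, with error at most $8\delta\le2/5$. This needs total variation distance at least $1/5$. The distance is at most $5\eta m$, a contradiction for small $\eta$. ∎

### 6.3 Rebates

Wilkens and Sivan [13] show that the rebates of [2] are optimal in the worst case among black-box reductions. Here rebates are needed by every mechanism.

**Proposition 3.** *For small $\delta$, no mechanism that learns is truthful in expectation with all prices between $0$ and the bid, even with one slot and three advertisers.*

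*Proof.* Advertisers 1 and 3 have rate $1$, and advertiser 3 bids $1/2+\delta$. Advertiser 2 bids $1$ and has rate $1/2+h$, where $h\in\{0,\pm\sqrt\delta\}$. The best rival of advertiser 1 has payoff $a=1/2+\max\{h,\delta\}$.

For large $T$, advertiser 1 expects at most $2\delta$ clicks per round at bid $a-\delta$, and at least $1-2\delta$ at bids $a+\delta$ and $1$. Let $P$ be his expected payment per round at bid $1$. Value $a-\delta$ must not prefer bid $1$, so $P\ge a-5\delta$. Value $1$ must not prefer bid $a+\delta$, so $P\le a+3\delta$.

At bid $1$, with probability at least $1-\delta$, advertiser 2 is not displayed after round $m=O(\ln(1/\delta))$. Replace his later potential clicks by zeros, and let $g(h)$ be the resulting expected payment per round. Then $|g(h)-a|\le6\delta$ at the three values of $h$, so
$$g(\sqrt\delta)+g(-\sqrt\delta)-2g(0)\ge\sqrt\delta-25\delta .$$
But $g$ is the mean of a $[0,1]$-valued function of $m$ independent bits of bias $1/2+h$. Its second derivative is a sum of $m(m-1)$ expected mixed differences, each at most $2$ in absolute value. The left side is therefore at most $2m^2\delta$, a contradiction for small $\delta$. ∎

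## 7. CONCLUSIONS AND FUTURE WORK

Ranking by lower confidence bounds and exploring only in the last slot makes successive elimination monotone. With the prices of [2], this gives a multi-slot auction that is truthful in expectation and, with high probability, reaches the optimal welfare at a cost independent of the horizon.

We leave open whether round-by-round truthfulness is compatible with the exact bound (c), and what the best dependence on the slot qualities is.

## 8. REFERENCES

[1] A. Archer, C. Papadimitriou, K. Talwar and É. Tardos. An approximate truthful mechanism for combinatorial auctions with single parameter agents. *SODA*, 2003.

[2] M. Babaioff, R. Kleinberg and A. Slivkins. Truthful mechanisms with implicit payment computation. *Journal of the ACM* 62(2), 2015. arXiv:1004.3630.

[3] M. Babaioff, Y. Sharma and A. Slivkins. Characterizing truthful multi-armed bandit mechanisms. *SIAM Journal on Computing* 43(1):194–230, 2014.

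[4] R. Combes, S. Magureanu, A. Proutiere and C. Laroche. Learning to rank: regret lower bounds and efficient algorithms. *SIGMETRICS*, 2015.

[5] N. Devanur and S. Kakade. The price of truthfulness for pay-per-click auctions. *EC*, 2009.

[6] E. Even-Dar, S. Mannor and Y. Mansour. PAC bounds for multi-armed bandit and Markov decision processes. *COLT*, 2002.

[7] N. Gatti, A. Lazaric, M. Rocco and F. Trovò. Truthful learning mechanisms for multi-slot sponsored search auctions with externalities. *Artificial Intelligence* 227, 2015. arXiv:1405.2484.

[8] R. Gonen and E. Pavlov. An incentive-compatible multi-armed bandit mechanism. Workshop paper, *WWW*, 2007.

[9] H. Hu and D. Simchi-Levi. Optimal ex-post monotone allocation in adversarial multi-armed bandits. arXiv:2612.32604, 2026.

[10] P. Lagrée, C. Vernade and O. Cappé. Multiple-play bandits in the position-based model. *NIPS*, 2016. arXiv:1606.02448.

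[11] S. Mannor and J. Tsitsiklis. The sample complexity of exploration in the multi-armed bandit problem. *Journal of Machine Learning Research* 5, 2004.

[12] R. Myerson. Optimal auction design. *Mathematics of Operations Research* 6(1), 1981.

[13] C. Wilkens and B. Sivan. Single-call mechanisms. *EC*, 2012.
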